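# Fair Ad Auctions in a Nearly Optimal Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Competition between advertisers can skew the audience of an ad even when its owner does no targeting. Celis, Mehrotra and Vishnoi proposed to maximize revenue subject to constraints on how each of $n$ advertisers covers $m$ user types. Their algorithm repeatedly evaluates a Myerson auction with shifted virtual valuations. Under four assumptions, it comes within $\epsilon$ of the optimal revenue in $\widetilde O(n^9/\epsilon^2)$ steps, times a polynomial in the parameters of those assumptions.

We give a deterministic algorithm that takes $O(n\log^5(n/\epsilon))$ steps, however large $m$ is. It needs only independent valuations with bounded second moments. It returns a truthful mechanism that meets the fairness constraints exactly. We also prove that $\Omega(n)$ steps are necessary, even for two types and constant $\epsilon$. The main tool is a constant-factor approximation to the Bregman divergence of an expected maximum of independent random variables, which can be learned from $\widetilde O(n)$ evaluations of the winning probabilities.

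## 1 Introduction

An advertising platform sells each user's attention in a separate auction. The audience of an ad therefore depends on what all the other advertisers bid. If one group of users is in high demand, an advertiser who bids equally for everyone will reach that group less often. Lambrecht and Tucker [8] observed this effect in job ads that were meant to be gender neutral.

Celis, Mehrotra and Vishnoi [1] proposed that the platform prevent such outcomes. In their framework, the share of advertiser $i$'s audience that has type $j$ must lie in a prescribed interval. They showed that revenue is then maximized by adding a constant *shift* $\alpha_{ij}$ to each virtual valuation in Myerson's auction [2]. Their main algorithmic result [1, Theorem 4.3] finds shifts whose revenue is within $\epsilon$ of the optimum in

$$\widetilde O\!\left(\frac{n^7\log m}{\epsilon^2}\cdot\frac{(\mu_{\max}\rho)^2}{(\mu_{\min}\eta)^4}\cdot\big(L_f+n^2\mu_{\max}^2\big)\right)\tag{1}$$

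steps. Each step evaluates the auction, with its derivatives, at one matrix of shifts. The theorem assumes that:

- every advertiser has coverage at least $\eta$ on every type;
- the virtual valuations have densities between $\mu_{\min}$ and $\mu_{\max}$;
- these densities are $L_f$-Lipschitz;
- the virtual valuations have means bounded by $\rho$.

The authors ask whether the assumptions can be weakened and whether the dependence on $\epsilon$ and $n$ can be improved. They also point out that $m$ is exponentially large when types are intersections of attributes.

### Our Contributions

We determine the worst-case number of steps up to polylogarithmic factors.

Our algorithm takes $O(n\log^5(n/\epsilon))$ steps (Theorem 4.1). It replaces the four assumptions with a bound on second moments, and it does not need regular distributions. It handles arbitrary linear constraints on coverage, and it satisfies the constraints of [1] exactly. Conversely, every algorithm needs $\Omega(n)$ steps, even if it is randomized and sees derivatives of all orders (Theorem 4.2).

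We know of no later improvement of (1) for this problem, so we also compare with general methods for high-accuracy convex optimization. Cutting-plane methods [4, 5], applied to the Lagrangian dual, take $\widetilde O(nm)$ steps. The method of Dong, Jiang, Lee, Padmanabhan and Ye [6] for sums of low-dimensional convex functions examines only one type per query. It chooses its $\widetilde O(nm)$ queries one after another, however, so its bound on the number of steps is the same. Our bound removes the factor $m$. It does so by using the independence of the bids, which these methods ignore.

## 2 Our Model

### 2.1 Preliminaries

A user has type $j\in[m]$ with known probability $p_j>0$. Advertiser $i\in[n]$ values this user at $v_{ij}\ge0$. For each $j$, the valuations $v_{1j},\dots,v_{nj}$ are independent. We choose the unit of money so that $\mathbb E[v_{ij}^2]\le1$ for all $i,j$.

**Myerson's theorem.** Let $\phi_{ij}$ be the ironed virtual valuation, which is a non-decreasing function of $v_{ij}$. For regular distributions it is the usual virtual valuation. We use the following facts [2; 3, Chapter 3].

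- The expected revenue of a truthful, individually rational mechanism is at most the expected ironed virtual valuation of the winner.
- Equality holds if the allocation is monotone, depends on the bids only through the $\phi_{ij}$, and charges threshold prices.
- We have $\mathbb E\phi_{ij}\ge0$ and $\mathbb E|\phi_{ij}|\le2$. Indeed, $\phi_{ij}$ is the derivative of the concave hull of the revenue curve, and this hull starts at $0$ and stays in $[0,\mathbb Ev_{ij}]$.

**Scores.** If every $\phi_{ij}$ has density at most a known $\mu\ge1$, as in [1], we may take the *score* $\psi_{ij}$ to be $\phi_{ij}$. In general, the mechanism breaks ties by using $\psi_{ij}=\phi_{ij}+U_{ij}$, where the $U_{ij}$ are independent and uniform on $[-\epsilon/8,\epsilon/8]$. In that case we put $\mu=4/\epsilon$. Either way, the scores of a type are independent, have densities at most $\mu$, and satisfy

$$\mathbb E\psi_{ij}\ge0,\qquad \mathbb E|\psi_{ij}|\le3.\tag{2}$$

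**Shifted mechanisms.** On a user of type $j$, the *$\alpha$-shifted mechanism* finds the advertiser with the largest $\psi_{ij}+\alpha_{ij}$. If this number is positive, that advertiser wins and pays its threshold price. Otherwise the slot stays empty. The mechanism is truthful for every outcome of the noise.

The rule displayed in [1] omits the empty slot. We include it because the program in [1] allows it, and Myerson's reserve price requires it.

### 2.2 Fairness Constraints

The *coverage* $q_{ij}$ of a mechanism is the probability that the user has type $j$ and advertiser $i$ wins. We require $q\in\mathcal Q$, where

$$\mathcal Q\subseteq\Big\{q\ge0:\ \sum_iq_{ij}\le p_j\ \text{ for all }j\Big\}$$

is a non-empty polytope given by linear inequalities. The $(\ell,u)$-fairness constraints of [1] are the case

$$\ell_{ij}\sum_{t}q_{it}\ \le\ q_{ij}\ \le\ u_{ij}\sum_tq_{it}\qquad\text{for all }i,j.\tag{3}$$

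The polytope defined by (3) contains $0$. So do the polytopes defined by proportional constraints on overlapping unions of types.

### 2.3 Optimization Problem

Let $\mathrm{OPT}$ be the supremum of the revenue over truthful, individually rational mechanisms with coverage in $\mathcal Q$. The *fair advertising problem* asks for such a mechanism with revenue at least $\mathrm{OPT}-\epsilon$.

In one *step*, an algorithm chooses $\alpha\in(\mathbb R\cup\{-\infty\})^{n\times m}$ and evaluates the coverage of the $\alpha$-shifted mechanism:

$$q_{ij}(\alpha)=p_j\int_{-\alpha_{ij}}^\infty f_{ij}(y)\prod_{k\ne i}F_{kj}(y+\alpha_{ij}-\alpha_{kj})\,dy\qquad\text{for all }i,j.$$

Here $f_{ij}$ and $F_{ij}$ are the density and distribution function of $\psi_{ij}$. A shift of $-\infty$ removes the advertiser. The algorithm has no other access to the distributions. As in [1], we work with exact real numbers.

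## 3 Other Related Work

Later work on fair auctions has mostly studied other constraints. These include minimum allocations for groups of bidders [9, 10], individual fairness for users [11], and taxes and subsidies in market equilibria [12]. Online dual methods [13] handle fairness regularizers, with a polynomial dependence on $1/\epsilon$. For explicitly listed finite distributions, reduced-form programs [14, 15] find optimal auctions in time polynomial in the support size. Our bound does not depend on the support size.

Several of our ingredients are known. Recovering shifts from winning probabilities by convex duality is standard in discrete choice [16] and in semi-discrete optimal transport [17]. Paes Leme and Wong [18] use cutting planes to find prices from aggregate demand. Our outer loop optimizes over an inner approximation that contains a shrunken copy of the true feasible set. We take this scheme from Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu [7], who use it for decomposable submodular minimization with an approximation factor quadratic in the block size. We also use the correlation gap of the maximum [19] and the threshold formula of Lai and Robbins [20]. Our hard instances are modeled on set disjointness [21].

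The new ingredient is Lemma 6.2. It gives an approximation whose factor is an absolute constant, and builds it in a nearly linear number of steps.

## 4 Theoretical Results

Throughout, $\epsilon\in(0,1/2]$ and $L=\log_2(n\mu/\epsilon)$. With the tie-breaking noise of Section 2.1, we have $L=O(\log(n/\epsilon))$ for every instance.

**Theorem 4.1 (An algorithm with nearly linearly many steps).** *Algorithm 1 is deterministic, takes $O(nL^5)$ steps, and outputs $\alpha\in\mathbb R^{n\times m}$ and $\hat q\in\mathcal Q$ with the following properties.*

1. *The $\alpha$-shifted mechanism has revenue at least $\mathrm{OPT}-\epsilon$, and $\sum_i|q_{ij}(\alpha)-\hat q_{ij}|\le\epsilon p_j$ for every $j$.*
2. *If $0\in\mathcal Q$, as in (3), then an explicit modification of this mechanism has coverage exactly in $\mathcal Q$ and revenue at least $\mathrm{OPT}-\epsilon$. It is truthful and individually rational for every outcome of its randomness.*

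*Besides its steps, the algorithm performs $m\cdot\mathrm{poly}(n,L)$ arithmetic operations and solves $O(\log(n/\epsilon))$ linear programs. Each program has $O(n^2mL^4)$ variables and constraints in addition to the description of $\mathcal Q$.*

In the setting of [1], no noise is needed, and $\mu_{\max}$ and the scale of the valuations enter only through the logarithm $L$. One gradient computation in [1] uses a Jacobian with about $n^2m$ entries, each given by one-dimensional integrals. Our entire run evaluates $O(n^2mL^5)$ such integrals.

The next result shows that the factor $n$ cannot be removed. Its instances are strictly regular, use no noise, and have $L=O(\log n)$.

**Theorem 4.2 (Linearly many steps are necessary).** *Let $m=2$, $p_j=\ell_{ij}=u_{ij}=1/2$ and $\epsilon=1/50$, and let $n$ be sufficiently large. Consider the instances in which each $v_{ij}$ is uniform on a subinterval of $[0,1]$ of length $n^{-7}$. Suppose that on each of them, with probability at least $2/3$, a randomized algorithm outputs a truthful, individually rational mechanism with revenue at least $\mathrm{OPT}-\epsilon$ and coverage within $\ell_1$-distance $\epsilon$ of $\mathcal Q$. Then the algorithm takes at least $n/7$ steps in the worst case.*

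*This holds even if a step also returns the revenue and all existing derivatives of revenue and coverage. It also holds if the output rule for type $j$ may refer to the distributions of type $j$.*

## 5 Our Algorithm

We use the parameters

$$\kappa=320,\quad \xi=\frac{\epsilon}{8\kappa},\quad \zeta=\frac{\epsilon^2}{16n},\quad \Lambda=\frac{4n}{\zeta},\quad T=\Big\lceil\kappa\ln\frac{24n}{\epsilon}\Big\rceil,\quad \mathcal B=[-\Lambda,\Lambda]^n .$$

### 5.1 Revenue as a Function of Coverage

Fix a type and drop its index. We treat the empty slot as a participant $0$ whose score and shift are $0$. For $a\in\mathbb R^n$, let $w(a)\in[0,1]^n$ be the vector of the advertisers' winning probabilities, and let

$$g(a)=\mathbb E\max_{0\le i\le n}(\psi_i+a_i).$$

The function $g$ is convex, and $\nabla g=w$ because ties have probability zero. One step evaluates $w$ at one point for every type. Procedures for different types can therefore run side by side.

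For $x\ge0$ with $\sum_ix_i\le1$, define

$$R(x)=\min_{a\in\mathcal B}\ \big(g(a)-\langle a,x\rangle\big).$$

This will be our proxy for the best revenue with winning probabilities $x$. We say that $\alpha\in\mathcal B$ *fits* $x$ if

$$\langle w(\alpha)-x,\ a-\alpha\rangle\ge-\xi\qquad\text{for all }a\in\mathcal B.\tag{4}$$

Restoring the index $j$, our goal is to maximize $\Phi(x)=\sum_jp_jR_j(x_j)$ over

$$\mathcal X=\{x:\ (p_jx_{ij})_{i,j}\in\mathcal Q\}.$$

### 5.2 Improving the Coverage

The Bregman divergence of $g$ at $\alpha$ is

$$D(\beta)=g(\alpha+\beta)-g(\alpha)-\langle w(\alpha),\beta\rangle.$$

A *model at $\alpha$* is a function $M$ such that

$$M(\beta)\le D(\beta)\le\kappa M(\beta)+\xi\qquad\text{whenever }\|\beta\|_\infty\le2\Lambda.\tag{5}$$

Unlike a Taylor expansion, a model is valid on the whole box. For this reason, no condition number appears in our convergence rate.

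> **Algorithm 1.**
>
> 1. Choose any $x^0\in\mathcal X$.
> 2. For $t=0,\dots,T-1$:
>    - (a) For every $j$, find $\alpha_j$ that fits $x_j^t$.
>    - (b) For every $j$, build a model $M_j$ at $\alpha_j$, and define
>    $$\widehat R_j(x_j)=\min_{a\in\mathcal B}\big(\langle w_j(\alpha_j)-x_j,a\rangle+M_j(a-\alpha_j)\big).$$
>    - (c) Let $x^{t+1}$ maximize $\sum_jp_j\widehat R_j(x_j)$ over $\mathcal X$.
> 3. For every $j$, find $\alpha_j$ that fits $x_j^T$. Return $\alpha$ and $\hat q=(p_jx^T_{ij})_{i,j}$.

To build a model, we split the winner's rivals into two classes. *Near* rivals have shifted scores just below the winner's. We choose the cutoff so that a near rival is the only one with probability at least $1/2$, which lets us describe these rivals by pairwise statistics. *Far* rivals are separated from the winner by a fixed threshold. By independence, they are described by marginal distributions, which we measure once and reuse for all winners.

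In both cases we approximate probabilities within a constant factor and never round score differences. Rounding them would rescale the argument of $M$, which (5) does not allow.

## 6 Proofs

### 6.1 Proof of Theorem 4.1

**Supporting Lemmas.** The following two lemmas implement lines (a) and (b). They are proved in Sections 6.2 and 6.3. Both procedures are deterministic and use $\mathrm{poly}(n,L)$ arithmetic operations.

**Lemma 6.1 (Fitting shifts).** *Given $x\ge0$ with $\sum_i x_i\le1$, a shift that fits $x$ can be found with $O(nL)$ evaluations of $w$.*

**Lemma 6.2 (Learning a model).** *Given $\alpha\in\mathcal B$, a model $M$ at $\alpha$ can be built with $O(nL^4)$ evaluations of $w$. The value $M(\beta)$ is the minimum of an explicit linear program with $O(n^2L^4)$ variables and constraints, whose right-hand side is affine in $\beta$.*

*Proof of Theorem 4.1.*

**Cost.** By the two lemmas, the algorithm takes $O(TnL^4)=O(nL^5)$ steps. The minimum defining $\widehat R_j(x_j)$ is a feasible, bounded linear program in which $x_j$ appears only in the objective. Its dual is a maximization in which $x_j$ appears only on the right-hand side. Hence line (c) is a single linear program of the stated size.

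**The proxy bounds the optimum.** Fix a type and a mechanism with winning probabilities $x$. Let $I\in\{0,\dots,n\}$ be its winner, and draw the noise in the scores independently of the mechanism. For every $a$, its revenue is at most

$$\mathbb E\phi_I=\mathbb E\psi_I=\mathbb E(\psi_I+a_I)-\langle a,x\rangle\le g(a)-\langle a,x\rangle.$$

Thus $\mathrm{OPT}\le\Phi(x^\star)$, where $x^\star$ maximizes $\Phi$ on $\mathcal X$. By (2), we have $g(a)\ge\sum_ix_i(\mathbb E\psi_i+a_i)\ge\langle a,x\rangle$ and $g(0)\le3n$. Therefore

$$0\le R(x)\le3n.\tag{6}$$

**Progress in one iteration.** Fix $t$ and a type. Write $w=w(\alpha)$, and let $S=g(\alpha)-\langle w,\alpha\rangle$, which is the expected score of the winner. For all $a$ and $x$,

$$g(a)-\langle a,x\rangle=S+\langle w-x,a\rangle+D(a-\alpha).\tag{7}$$

Since $M\le D$, it follows that $S+\widehat R\le R$.

Let $x'=(1-1/\kappa)x^t+x^\star/\kappa$, which lies in $\mathcal X$. For $a\in\mathcal B$, the quantity $S+\langle w-x',a\rangle+M(a-\alpha)$ equals

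$$\Big(1-\frac1\kappa\Big)\Big[S+\langle w-x^t,a\rangle\Big]+\frac1\kappa\Big[S+\langle w-x^\star,a\rangle+\kappa M(a-\alpha)\Big].$$

The first bracket equals $g(\alpha)-\langle\alpha,x^t\rangle+\langle w-x^t,a-\alpha\rangle$, which is at least $R(x^t)-\xi$ by (4). The second bracket is at least $R(x^\star)-\xi$ by (5) and (7).

Now minimize over $a$ and sum over types. By the choice of $x^{t+1}$,

$$\Phi(x^{t+1})\ge\sum_jp_j\big(S_j+\widehat R_j(x_j')\big)\ge\Big(1-\frac1\kappa\Big)\Phi(x^t)+\frac1\kappa\Phi(x^\star)-\xi.$$

Iterating and using (6), we obtain

$$\Phi(x^\star)-\Phi(x^T)\le3ne^{-T/\kappa}+\kappa\xi\le\epsilon/4.$$

**Part 1.** Fix a type, let $x=x^T$, and let $\alpha$ be the final shift, with $w$ and $S$ as above. Taking $a=-\Lambda\,\mathrm{sign}(w-x)$ in (4) gives

$$S=g(\alpha)-\langle\alpha,x\rangle-\langle\alpha,w-x\rangle\ \ge\ R(x)+\Lambda\|w-x\|_1-\xi.$$

Since $S\le3n$ and $R(x)\ge0$, we get $\|w-x\|_1\le4n/\Lambda=\zeta\le\epsilon$. The revenue on this type is at least $S-\epsilon/8\ge R(x)-\xi-\epsilon/8$. The total revenue is therefore at least $\mathrm{OPT}-\epsilon/2$.

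**Part 2.** On each type, run the following mechanism, with all coins drawn independently of the bids.

- With probability $1-\zeta$, run the shifted mechanism. If $i$ wins, complete the sale with probability $\min\{1,x_i/w_i\}$. Otherwise leave the slot empty and charge nothing.
- With probability $\zeta$, ignore the bids and give the slot for free to $i$ with probability $(1-\zeta)(x_i-w_i)^+/\zeta$. These probabilities sum to at most $1$.

This is a lottery over truthful, individually rational mechanisms. Advertiser $i$ receives the slot with probability exactly $(1-\zeta)x_i$. The coverage is thus $(1-\zeta)\hat q$, which lies in $\mathcal Q$ by convexity.

The payment of the shifted mechanism is at most $\max_iv_i$. It is lost only on an event of probability at most $2\zeta$. By Cauchy–Schwarz, the expected loss is at most $\sqrt{2\zeta n}<\epsilon/2$. $\square$

### 6.2 Proof of Lemma 6.1

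We use Vaidya's theorem [4] in the following form. Suppose a convex set $K\subseteq[-\Lambda,\Lambda]^n$ contains a ball of radius $r$, and every query outside $K$ is answered with a separating hyperplane. Then a deterministic method queries a point of $K$ within $O(n\log(n\Lambda/r))$ queries, using $\mathrm{poly}(n)$ arithmetic operations per query.

Changing one shift by $s$ changes the winner only if that advertiser's score lies in an interval of length $|s|$ determined by the other scores. Changing the shifts one at a time therefore gives

$$\|w(a)-w(a')\|_1\le2n\mu\|a-a'\|_\infty.\tag{8}$$

Let $f(a)=g(a)-\langle a,x\rangle$ and $\tau=\xi^2/(16n\mu\Lambda^2)$. Define $K=\{a\in\mathcal B:f(a)\le R(x)+\tau\}$. We have $\|\nabla f\|_1\le2$. So $K$ contains the copy of $\mathcal B$ shrunk by the factor $\tau/(4\Lambda)$ toward a minimizer of $f$ on $\mathcal B$. In particular, $K$ contains a ball of radius $\tau/4$.

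Suppose $\alpha\in\mathcal B$ does not fit $x$, and let $a$ violate (4). Put $s=\xi/(8n\mu\Lambda^2)\le 1$. By (8),

$$R(x)\le f\big(\alpha+s(a-\alpha)\big)<f(\alpha)-s\xi+4n\mu\Lambda^2s^2=f(\alpha)-\tau.$$

Hence $\alpha\notin K$, and by convexity $\nabla f(\alpha)=w(\alpha)-x$ separates $\alpha$ from $K$.

Run Vaidya's method. Answer a query outside $\mathcal B$ with a face of $\mathcal B$. At a query $\alpha\in\mathcal B$, evaluate $w(\alpha)$ and test (4). Stop if it holds, and otherwise return the gradient. Every point of $K$ fits $x$, so the method stops within $O(n\log(n\Lambda/\tau))=O(nL)$ queries. $\square$

### 6.3 Proof of Lemma 6.2

Let $Z_i=\psi_i+\alpha_i$ and $Z_0=0$, and let $W$ be the index of the largest $Z_i$. In this section $F_i$ denotes the distribution function of $Z_i$, and $H=\prod_{i\in[n]}F_i$. We can compute

$$H(y)=1-\sum_iw_i(\alpha-y\mathbf 1)$$

with one evaluation. The same is true of $F_i(y)$, by removing the other advertisers.

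Put $\Gamma=4\Lambda$ and $\delta=2^{-\lceil CL\rceil}$, where $C$ is a large absolute constant. For $\|\beta\|_\infty\le2\Lambda$ and $\beta_0=0$, we have

$$D(\beta)=\mathbb E\,G,\qquad\text{where}\quad G=\max_{0\le i\le n}(Z_i+\beta_i)-Z_W-\beta_W\in[0,\Gamma].$$

For a measure $\nu$ on $[0,\infty)$, we set $\nu[0,t]=0$ when $t<0$.

**Technical Lemmas.** We first divide the range of the winning score. A *cell* is an interval $(y,y+h]$ with $y\ge0$ such that

$$H(y+h)\ge\delta\qquad\text{and}\qquad H(y-h)\ge\tfrac12H(y+h).$$

Each ratio $F_i(y-h)/F_i(y+h)$ is at most $1$, so every cell satisfies

$$\prod_{i\in A}\frac{F_i(y-h)}{F_i(y+h)}\ge\frac12\qquad\text{for all }A\subseteq[n].\tag{9}$$

**Lemma 6.3 (Few cells suffice).** *With $O(\log^2(1/\delta))$ evaluations, one can find $O(\log^2(1/\delta))$ disjoint cells such that, with probability at least $1-2\delta$, either $W=0$ or $Z_W$ lies in one of them.*

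*Proof.* Start with $(0,Y]$, where $Y=\Lambda+3n/\delta$. Discard an interval $(y,y+h]$ if $H(y+h)<\delta$. Keep it if it is a cell. Otherwise split it in half and recurse.

The function $H$ is $n\mu$-Lipschitz, so no interval with $2hn\mu\le\delta/2$ is split. The depth is therefore $O(\log(1/\delta))$.

Consider the intervals that are split at one depth and occupy even positions. Their enlargements $(y-h,y+h]$ are disjoint. Across each of them, $H$ more than doubles and ends at a value of at least $\delta$. So there are at most $1+\log_2(1/\delta)$ such intervals. The same holds for odd positions, which gives both counts.

By (2) and Markov's inequality, $\Pr[Z_W>Y]\le\delta$. If $e$ is the largest right endpoint of a discarded interval, then $\Pr[Z_W\le e]=H(e)<\delta$. $\square$

For each of these cells $(y,y+h]$ and each $k\in[n]$, call the event $\mathcal E=\{W=k,\ Z_k\in(y,y+h]\}$ a *piece*. If $H(0)\ge\delta$, then $\{W=0\}$ is also a piece, with $k=y=h=0$; it satisfies (9) trivially. The pieces are disjoint, and together they miss probability at most $3\delta$.

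For a piece $\mathcal E$, define three kinds of measures, each of mass at most $1$:

- $\nu_i(I)=\Pr[\mathcal E,\ Z_k-Z_i\in I]$ for $I\subseteq[0,h)$, where $i\in[n]\setminus\{k\}$;
- $\pi(I)=\Pr[\mathcal E,\ Z_k-y\in I]$ for $I\subseteq[0,h]$;
- $\gamma_i(I)=\Pr[y-Z_i\in I\mid Z_i\le y]$ for $I\subseteq[0,\Gamma]$, where $0\le i\le n$.

The measures $\gamma_i$ do not depend on $k$. With $b_i=\beta_i-\beta_k\le\Gamma$, put

$$N=\sum_{i\in[n]\setminus\{k\}}\int(b_i-c)^+\,d\nu_i(c),$$

$$\Psi(d)=\int_d^\infty\min\Big\{1,\sum_{0\le i\le n,\ i\ne k}\gamma_i[0,b_i-u]\Big\}\,du,\qquad P=\int\Psi\,d\pi.$$

The next lemma shows that $N$ and $P$ capture the contribution of the piece to $D(\beta)$.

**Lemma 6.4 (Near and far rivals).** *For every piece,*

$$\max\{N/2,\ P/3\}\le\mathbb E[G\,\mathbf 1_{\mathcal E}]\le N+P.$$

*Proof.* On $\mathcal E$, call $i\ne k$ *near* if $i\ge1$ and $Z_k-Z_i<h$. Call it *far* if $Z_i\le y$. Every $i\ne k$, including $0$, is near or far, and possibly both.

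Let $G_{\rm near}$ and $G_{\rm far}$ be the maxima of $(b_i-(Z_k-Z_i))^+$ over the two classes, with an empty maximum equal to $0$. Then $G=\max\{G_{\rm near},G_{\rm far}\}$ on $\mathcal E$. Given $\mathcal E$ and $Z_k=z$, the other $Z_i$ are independent, and each is conditioned only on $Z_i\le z$.

*Near rivals.* Bounding the maximum by the sum gives $\mathbb E[G_{\rm near}\mathbf 1_{\mathcal E}]\le N$. Conversely, condition on $\mathcal E$, on $Z_k=z$ and on $Z_i$. By (9), the probability that no advertiser other than $i$ is near is

$$\prod_{l\in[n]\setminus\{i,k\}}\frac{F_l(z-h)}{F_l(z)}\ge\frac12.$$

The events "$i$ is the only near rival" are disjoint. Hence $\mathbb E[G_{\rm near}\mathbf 1_{\mathcal E}]\ge N/2$.

*Far rivals.* Condition on $\mathcal E$ and $Z_k=y+d$, and fix $u>d$. The event $G_{\rm far}\ge u-d$ is the union, over $i\neq k$, of the independent events $\{0\le y-Z_i\le b_i-u\}$. The $i$-th event has probability

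$$\gamma_i[0,b_i-u]\cdot\frac{F_i(y)}{F_i(y+d)},$$

and the ratio lies in $[1/2,1]$ by (9).

Let $s=\sum_{i\ne k}\gamma_i[0,b_i-u]$. The union has probability at most $\min\{1,s\}$ and at least $1-e^{-s/2}\ge\frac13\min\{1,s\}$. Integrating over $u$, and then against $\pi$, gives $P/3\le\mathbb E[G_{\rm far}\mathbf 1_{\mathcal E}]\le P$. $\square$

It remains to learn the measures. A *table* for $\nu$ is a measure $\hat\nu$ with at most $\log_2(1/\delta)$ atoms, and no other mass, such that

$$\hat\nu[0,t]\le\nu[0,t]\le8\,\hat\nu[0,t]+3\delta\qquad\text{for all }t.\tag{10}$$

A *probe* of $\nu$ on an interval $I$ is any number in $[\nu(I)/2,\ \nu(I)]$.

**Lemma 6.5 (Tables from probes).** *Let $\nu$ be a measure on $[0,s_0]$, where $s_0\le\max\{Y,\Gamma\}$. Suppose it has mass at most $1$ and density at most $2\mu/\delta$. Then a table for $\nu$ can be found with $O(L^2)$ probes. The sequence of lengths of the probed intervals depends on $s_0$ but not on the answers.*

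*Proof.* For each $\lambda\in\{1/2,1/4,\dots,\delta\}$, start with $r=0$, $s=s_0$, $A=0$ and $t_\lambda=\infty$. Repeat the following until $s\le\delta^2/(2\mu)$, which takes $O(L)$ rounds.

- Halve $s$, and obtain a probe $e$ on $[r,r+s)$.
- If $A+e\ge\lambda$, set $t_\lambda=r+s$. Otherwise add $s$ to $r$ and add $e$ to $A$.

After each round, we have $A<\lambda$, $A\le\nu[0,r]\le2A$ and $r+s=\min\{t_\lambda,s_0\}$. So at the end,

$$\nu[0,t_\lambda]\ge\lambda\ \text{ if }t_\lambda<\infty,\qquad\text{and}\qquad\nu[0,t]\le2\lambda+\delta\ \text{ for all }t<t_\lambda.$$

Let $\hat\nu$ place mass $\lambda/2$ at each finite $t_\lambda$, and fix $t$. If no $t_\lambda$ is at most $t$, then $\hat\nu[0,t]=0$ and $\nu[0,t]\le3\delta$.

Otherwise, take the largest $\lambda$ with $t_\lambda\le t$. Then $\lambda/2\le\hat\nu[0,t]\le\lambda\le\nu[0,t]$. Moreover, $\nu[0,t]\le4\lambda+\delta$, because either $\lambda=1/2$ or $t<t_{2\lambda}$. This proves (10). $\square$

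Each cell has about $n^2$ measures $\nu_i$. The next lemma saves a factor of $n$ by probing all rivals of one winner together.

**Lemma 6.6 (Simultaneous probes).** *Fix a piece with $k\ge1$. Let $I_i=[t_i-s,t_i)\subseteq[0,h)$, for $i\in[n]\setminus\{k\}$, be intervals of a common length $s$. Then $O(1)$ evaluations give a probe of every $\nu_i$ on $I_i$.*

*Proof.* Let $J=(y,y+h]$ and $V=\max_{l\in[n]\setminus\{k\}}(Z_l+t_l)$. Let $\mathcal V_i$ be the event that $i$ attains this maximum. We claim that

$$e_i=\Pr[\mathcal V_i,\ Z_k\in J,\ Z_k<V\le Z_k+s]$$

is a probe. By independence,

$$e_i=\mathbb E\Big[\mathbf 1\{Z_k\in J,\ Z_k-Z_i\in I_i\}\prod_{l\in[n]\setminus\{i,k\}}F_l(Z_i+t_i-t_l)\Big].$$

The number $\nu_i(I_i)$ is the same expectation with $F_l(Z_k)$ in the product. On the event in the indicator, $s\le t_l\le h$ gives

$$y-h\le Z_k-t_l\le Z_i+t_i-t_l\le Z_k+s-t_l\le Z_k\le y+h.$$

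By (9), it follows that $\nu_i(I_i)/2\le e_i\le\nu_i(I_i)$.

To compute $e_i$, let $B_i(z,r)=\Pr[\mathcal V_i,\ Z_k>z,\ V>Z_k+r]$. Then

$$e_i=B_i(y,0)-B_i(y,s)-B_i(y+h,0)+B_i(y+h,s).$$

Since $Z_k$ is independent of the other scores,

$$B_i(z,r)=\Pr[\mathcal V_i,\ V>\max\{Z_k,z\}+r]-F_k(z)\Pr[\mathcal V_i,\ V>z+r].$$

The first probability is $i$'s winning probability when $k$ has shift $\alpha_k-z$ and every $l\ne k$ has shift $\alpha_l+t_l-z-r$. The second is the same quantity with $k$ removed. These shifts do not depend on $i$, so the same evaluations serve every $i$. $\square$

*Proof of Lemma 6.2.*

**Building the tables.** Find the cells of Lemma 6.3. The measure $\gamma_0$, and the measure $\pi$ of the piece $\{W=0\}$, are known point masses (possibly zero). They serve as their own tables. All the other measures have density at most $2\mu/\delta$, because $F_i(y)\ge H(y)\ge\delta/2$.

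We probe $\gamma_i$ exactly using values of $F_i$. We probe $\pi$ exactly using

$$\Pr[W=k,\ Z_k>z]=w_k(\alpha-z\mathbf 1)\qquad(z\ge0).$$

Within a piece, we run Lemma 6.5 for all the $\nu_i$ in lockstep. Their intervals always have a common length, so Lemma 6.6 applies.

Each cell thus needs $n$ runs for the $\gamma_i$, $n$ runs for the measures $\pi$, and $n$ lockstep runs. The piece $\{W=0\}$ needs no more. Each run uses $O(L^2)$ evaluations and there are $O(L^2)$ cells, so the total is $O(nL^4)$. None of these evaluations depends on $\beta$.

**The model.** Define $\widehat N$, $\widehat\Psi$ and $\widehat P$ by replacing every measure with its table, and set

$$M(\beta)=\frac15\sum_{\text{pieces}}\big(\widehat N+\widehat P\big).$$

Use (10) and the identity $\int(b-c)^+d\nu(c)=\int_0^{b^+}\nu[0,t]\,dt$. They give

$$\widehat N\le N\le8\widehat N+3n\delta\Gamma,\qquad\widehat\Psi\le\Psi\le8\widehat\Psi+3n\delta\Gamma.$$

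On $[0,\infty)$, the function $\widehat\Psi$ is continuous, non-increasing and at most $\Gamma$, and it vanishes beyond $\Gamma$. Its non-empty superlevel sets at positive levels are therefore intervals $[0,t]$. Applying (10) to $\pi$ on these sets yields

$$\widehat P\le\int\widehat\Psi\,d\pi\le8\widehat P+3\delta\Gamma.$$

Hence $\widehat P\le P\le64\widehat P+27n\delta\Gamma$.

By Lemma 6.4, every piece satisfies

$$\tfrac15\big(\widehat N+\widehat P\big)\le\mathbb E[G\,\mathbf 1_{\mathcal E}]\le64\big(\widehat N+\widehat P\big)+30n\delta\Gamma.$$

There are $O(n\log^2(1/\delta))$ pieces, and their complement contributes at most $3\delta\Gamma$ to $D$. Summing gives

$$M\le D\le320M+O\big(n^2\Gamma\delta\log^2(1/\delta)\big).$$

The last term is at most $\xi$ when $C$ is a large enough absolute constant. This proves (5).

**The linear program.** The sum inside the definition of $\widehat\Psi$ is non-increasing in $u$. Splitting the integral where this sum drops below $1$ gives

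$$\widehat\Psi(d)=\min_{\theta\ge d}\Big(\theta-d+\sum_{i\ne k}\int(b_i-\theta-c)^+\,d\hat\gamma_i(c)\Big).$$

Introduce one variable $\theta$ for each piece and each atom of its table $\hat\pi$. Then $M(\beta)$ is the minimum, over these variables, of an affine function plus a non-negative combination of positive parts of affine functions of $(\beta,\theta)$. There are $O(nL^2)$ pieces, each with $O(nL^2)$ positive parts. One further variable for each positive part gives the required linear program. $\square$

### 6.4 Proof of Theorem 4.2

**The instances.** Let $\sigma=n^{-7}$. Independently, draw $s_i\in\{1,2\}$, $r_{ij}\in[0,1/40]$ and $i^\star\in[n]$, all uniformly. In the *base instance*, the pairs $(i,s_i)$ are *high*. In the *planted instance*, the pair $(i^\star,3-s_{i^\star})$ is high as well.

Put $c_{ij}=r_{ij}+1/2$ for high pairs and $c_{ij}=r_{ij}$ for the others. Let $v_{ij}$ be uniform on $[c_{ij},c_{ij}+\sigma]$. Then $\phi_{ij}$ is uniform on $[c_{ij}-\sigma,c_{ij}+\sigma]$.

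We run an algorithm with at most $K\le n$ steps on the planted instance, and we fix its coins. A shift of $-\infty$ can be replaced with $-1$ here, so we assume that all shifts are finite.

**What success requires.** Always selling to $i^\star$ at price $1/2$ is fair, so $\mathrm{OPT}\ge1/2$. A successful output has $\sum_i|q_{i1}-q_{i2}|\le\epsilon$. By individual rationality, its revenue is at most

$$\frac12\Big(\sum_iq_{i,s_i}+q_{i^\star,3-s_{i^\star}}\Big)+\frac1{20}\ \le\ \frac14+\frac12q_{i^\star,s_{i^\star}}+\epsilon+\frac1{20}.$$

This must be at least $1/2-\epsilon$. Therefore

$$q_{i^\star,s_{i^\star}}>1/4.\tag{11}$$

**A simulation that does not use $i^\star$.** Initially all advertisers are closed. To answer a query $\alpha$, perform one *scan* for each type $j$. The scan opens closed advertisers in decreasing order of the *key* $r_{ij}+\alpha_{ij}$. It stops once it has opened an advertiser with $s_i=j$, or when none is left. Opening $i$ reveals $s_i$, $r_{i1}$ and $r_{i2}$. We then answer the query as in the base instance with all closed advertisers removed.

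Condition on everything revealed so far. The variables of the closed advertisers remain independent. Each $s_i$ is still uniform, and each $r_{ij}$ is uniform on an interval $[0,h_{ij}]$ determined by the history. In particular, a scan opens at most two advertisers in expectation. Since $i^\star$ is independent of the simulation, it is opened with probability at most $4K/n$.

Say that a *collision* occurs if, at the start of a scan, two closed advertisers have keys within $3\sigma$ of each other. With probability $1-O(1/n)$, every $r_{ij}$ is at least $n^{-2}$, and hence so is every $h_{ij}$. Given any history in which all $h_{ij}\ge n^{-2}$, a fixed pair collides with probability at most $6\sigma n^2$. A union bound over pairs and scans shows that a collision occurs with probability $O(1/n)$.

Suppose there is no collision. After a scan, each closed advertiser's shifted score is always at least $\sigma$ below that of the last advertiser opened. This is true whether or not the closed advertiser is high. Closed advertisers therefore affect neither coverage nor revenue in a neighborhood of $\alpha$. If $i^\star$ also stays closed, then the simulation coincides with the true run on the planted instance, including all derivatives.

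**The probability of success.** Let $q^0$ be the coverage, on the base instance, of the mechanism output in the simulation. It does not depend on $i^\star$. The base and planted instances have the same distributions on type $s_{i^\star}$. So when the two runs coincide, (11) requires $q^0_{i^\star,s_{i^\star}}>1/4$.

The entries of $q^0$ sum to at most $1$, so at most three values of $i^\star$ satisfy this. The probability of success is therefore at most $(4K+O(1))/n$. Averaging over the algorithm's coins preserves this bound. For large $n$, it is below $2/3$ whenever $K<n/7$. $\square$

## 7 Limitations and Future Work

Our bounds are nearly tight for the number of steps, and we do not claim that the total running time is optimal. Each step involves all $m$ types, and the linear programs grow with $m$. If evaluations of single types are counted separately, our $O(nmL^5)$ bound does not improve on the query bound of [6]. For constant $m$, a plain cutting-plane method needs fewer logarithmic factors. The right power of $L$ remains open.

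Lemmas 6.4 and 6.6 rely on independent valuations and a single slot. It would be interesting to know whether $\widetilde O(n)$ steps suffice with correlated scores or with several ad positions. We have also assumed exact evaluations, and we have not tested the algorithm on data.

## 8 Conclusion

Nearly optimal fair auctions in the framework of [1] can be computed in $\widetilde\Theta(n)$ steps. The bound holds for any number of user types, depends only polylogarithmically on the accuracy, and requires no smoothness of the valuations. The resulting mechanism is truthful and meets the proportional fairness constraints exactly.

## References

1. L. E. Celis, A. Mehrotra, N. K. Vishnoi. Toward controlling discrimination in online ad auctions. ICML 2019. arXiv:1901.10450.
2. R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.
3. J. D. Hartline. *Mechanism Design and Approximation*. Book manuscript.
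4. P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming* 73, 1996.
5. H. Jiang, Y. T. Lee, Z. Song, S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. STOC 2020.
6. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
7. K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu. Decomposable submodular function minimization via maximum flow. arXiv:2103.03868.
8. A. Lambrecht, C. Tucker. Algorithmic bias? An empirical study of apparent gender-based discrimination in the display of STEM career ads. *Management Science* 65, 2019.
9. A. Fallah, M. I. Jordan, A. Ulichney. Fair allocation in dynamic mechanism design. arXiv:2406.00147.
10. R. Wang, C. Kocyigit, N. Rujeerapaiboon. Equitable auction design with provable regret guarantees. arXiv:2502.08369.
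11. S. Chawla, M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. arXiv:2003.13966.
12. A. Peysakhovich, C. Kroer, N. Usunier. Implementing fairness constraints in markets using taxes and subsidies. arXiv:2210.02586.
13. S. Balseiro, H. Lu, V. Mirrokni. Regularized online allocation problems: fairness and beyond. ICML 2021.
14. S. Alaei, H. Fu, N. Haghpanah, J. Hartline, A. Malekian. Bayesian optimal auctions via multi- to single-agent reduction. arXiv:1203.5099.
15. Y. Cai, C. Daskalakis, S. M. Weinberg. A constructive approach to reduced-form auctions with applications to multi-item mechanism design. arXiv:1112.4572.
16. K. X. Chiong, A. Galichon, M. Shum. Duality in dynamic discrete-choice models. *Quantitative Economics* 7, 2016.
17. J. Kitagawa, Q. Mérigot, B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society* 21, 2019.
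18. R. Paes Leme, S. C. Wong. Computing Walrasian equilibria: fast algorithms and structural properties. SODA 2017.
19. S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Correlation robust stochastic optimization. SODA 2010.
20. T. L. Lai, H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences* 73, 1976.
21. A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science* 106, 1992.
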